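# When does least-squares policy iteration stop? A sharp threshold for learning from a single sample path

Claude

*Autonomous unpublished manuscript*

**Abstract** Fitted policy iteration on a fixed trajectory is a deterministic recursion, but its known error bounds do not say whether it ever stops. We determine, up to a universal constant, how small the inherent one-step Bellman-error of a linear function space must be to guarantee that it does. For the error measured on the unit ball of the space, the threshold is $(1-\gamma)^{3/2}/\sqrt C$, where $\gamma$ is the discount factor and $C$ is a discounted-average concentrability coefficient. Below the threshold, on a polynomially long trajectory and with high probability, unmodified least-squares policy iteration reaches the same function from every initialization. The number of iterations is at most linear in the length of the trajectory, and no action gap is assumed. The final policy converges to optimality at the parametric rate whenever the space contains the optimal action-value function. Above the threshold, even such a space can make the algorithm cycle forever through policies that lose a constant fraction of the optimal value, on data from which fitted Q-iteration finds an optimal policy.

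**Key words** Reinforcement learning, policy iteration, policy oscillation, inherent Bellman-error, off-policy learning, finite-sample bounds

## 1 Introduction

Antos, Szepesvári and Munos (2008) analysed a policy iteration algorithm that evaluates every policy on one and the same trajectory. Over a linear function space it is the least-squares policy iteration (LSPI) of Lagoudakis and Parr (2003). Their bound involves the *inherent one-step Bellman-error*, which measures how far the evaluation operators of greedy policies carry the function set away from itself. The bound holds whether or not the policies settle down. In general they need not, since LSPI is known to oscillate.

We ask whether the same quantity governs oscillation. If the space is nearly invariant, must the algorithm stop, and how near is near enough? Even exact invariance does not make the answer obvious. A least-squares fit puts negative weights on some samples, and this destroys the monotonicity by which exact policy iteration terminates.

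Write $H=1/(1-\gamma)$, and let $\eta$ be the inherent one-step error per unit of norm. Our main result (Theorem 1) says that LSPI stops if $\eta\sqrt C H^{3/2}\le 1/80$ and the trajectory is long enough. The inherent error then disappears from the performance bound, and the usual factor $H^2$ becomes $H$. Conversely, $1/80$ cannot be replaced by $140$ (Theorem 2). Thus, for spaces that contain $Q^*$, the worst-case asymptotic loss jumps from zero to order $H$ within a constant factor of the threshold.

The exponent $3/2$ lies halfway between two natural guesses. Fitted value iteration tolerates errors of order $H^{-1}$, while the classical bound for approximate policy iteration suggests $H^{-2}$. The explanation is an asymmetry. Residuals of size $\varepsilon$ allow an iterate to rise by about $H^2\varepsilon$ in one step, but to fall by only about $H\varepsilon$. Rises and falls must balance, so large rises are rare, and the root-mean-square step is of order $H^{3/2}\varepsilon$ at most. Lemma 4 makes this precise for any evaluation procedure.

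Sections 2 and 3 fix the notation and the algorithm. Section 4 states the theorems and proves them: the fitting error is bounded in Section 4.1, its propagation in Section 4.2, and the two proofs are completed in Sections 4.3 and 4.4. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 Definitions

Consider a Markovian Decision Problem (MDP) with state space $\mathcal X$, actions $\mathcal A=\{a_1,\dots,a_L\}$, $L\ge2$, transition kernel $P$, expected reward $r$ and discount factor $\gamma\in(0,1)$.

**Assumption 1 (MDP Regularity)** *$\mathcal X$ is a Borel subset of a Euclidean space, and the random rewards are bounded in absolute value by $\hat R_{\max}$.*

All functions below are bounded and measurable. Policies are stationary and may be randomized. For $f$ on $\mathcal X\times\mathcal A$ and $v$ on $\mathcal X$, put
$$(E^\pi f)(x)=\sum_a\pi(a|x)f(x,a),\quad (Mf)(x)=\max_a f(x,a),\quad (Pv)(x,a)=\int v(y)P(dy|x,a).$$
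Further, let
$$P^\pi=PE^\pi,\qquad T^\pi f=r+\gamma P^\pi f,\qquad Tf=r+\gamma PMf,\qquad U^\pi=\sum_{j\ge0}(\gamma P^\pi)^j .$$
The fixed points of $T^\pi$ and $T$ are $Q^\pi$ and $Q^*$. The greedy policy $\hat\pi(\cdot;f)$ selects the maximizing action of smallest index.

At each state, $s\mapsto M(g+s(f-g))$ is continuous and piecewise linear. Integrating its derivative gives
$$Mf-Mg=\int_0^1E^{\hat\pi(\cdot;\,g+s(f-g))}(f-g)\,ds. \tag{1}$$
In particular, $Mf-Mg=E^\sigma(f-g)$ for some randomized policy $\sigma$.

A distribution $\rho$ on $\mathcal X$ is extended to $\mathcal X\times\mathcal A$ by choosing the action uniformly, and $\|\cdot\|_\rho$ is the resulting $L^2$-norm.

**Assumption 2 (Sample Path Properties)** *The data $X_1,A_1,R_1,\dots,X_N,A_N,R_N,X_{N+1}$ follow a policy $\pi_b$ with $\pi_b(a|x)\ge\pi_{b0}>0$. The process $\{X_t\}$ is stationary with marginal $\nu$, and its $\beta$-mixing coefficients satisfy $\beta_m\le\bar\beta\exp(-bm^\kappa)$ for all $m\ge0$, where $\bar\beta,b,\kappa>0$.*

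We abbreviate $\|\cdot\|=\|\cdot\|_\nu$ and $\omega=1/(L\pi_{b0})\ge1$.

**Assumption 3 (Linear Function Set)** *$\mathcal F$ is a $d$-dimensional vector space of functions on $\mathcal X$. Every $f\in\mathcal F^L$, regarded as a function on $\mathcal X\times\mathcal A$, satisfies $\|f\|_\infty\le\Phi\|f\|$.*

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\mathcal F^L$, and let $\mathcal P=\{\hat\pi(\cdot;f):f\in\mathcal F^L\}$.

## 3 Algorithm

Let $\phi$ be the vector of an orthonormal basis of $\mathcal F^L$. Its Euclidean norm is at most $\Phi$ everywhere, and $\Phi\ge1$. Put $\phi_t=\phi(X_t,A_t)$, $\omega_t=1/(L\pi_b(A_t|X_t))$ and $\hat\Sigma=\frac1N\sum_t\omega_t\phi_t\phi_t^\top$. The weighted least-squares estimates of $r$, $P$ and $T$ are
$$\hat r=\phi^\top\hat\Sigma^{-1}\frac1N\sum_t\omega_t\phi_tR_t,\qquad \hat Pv=\phi^\top\hat\Sigma^{-1}\frac1N\sum_t\omega_t\phi_t\,v(X_{t+1}),\qquad \hat Tf=\hat r+\gamma\hat PMf .$$
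They do not depend on the basis, so $\nu$ need not be known. Write $\hat P^\pi=\hat PE^\pi$. Starting from $Q_{-1}\in\mathcal F^L$, LSPI computes
$$\pi_k=\hat\pi(\cdot;Q_{k-1}),\qquad Q_k=\hat r+\gamma\hat P^{\pi_k}Q_k,\qquad k=0,1,\dots \tag{2}$$
By Pythagoras' theorem, the modified Bellman-residual criterion of Antos et al. (2008), maximized over its auxiliary function, is the weighted empirical squared norm of $f-\hat r-\gamma\hat P^\pi f$. Hence (2) is their algorithm, run on $\mathcal F^L$.

## 4 Main Result

Two quantities determine the threshold.

**Definition 1 (Concentrability)** *For $m\ge1$ let*
$$c_\rho(m)=\max_{1\le j\le m}\ \sup_{\pi_1,\dots,\pi_j}\left\|\frac{d(\rho P^{\pi_1}\cdots P^{\pi_j})}{d\nu}\right\|_\infty,\qquad C_\rho=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c_\rho(m),$$
*with the value $\infty$ if a density does not exist. For $\rho=\nu$ we write $c(m)$ and $C$, and set $c(0)=1$.*

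This is the coefficient $C_{\rho,\nu}$ of Antos et al. (2008), with each term replaced by its running maximum. Jensen's inequality gives $\|P^{\pi_1}\cdots P^{\pi_m}f\|_\rho\le\sqrt{c_\rho(m)}\,\|f\|$. Monotonicity of $c_\rho$ and the Cauchy–Schwarz inequality give
$$\sum_{i,j\ge0}\gamma^{i+j}c_\rho(i+j+1)=H^2C_\rho,\quad \sum_{j\ge0}\gamma^jc_\rho(j+1)\le HC_\rho,\quad \sum_{j\ge0}\gamma^j\sqrt{c_\rho(j+1)}\le H\sqrt{C_\rho}. \tag{3}$$
Also $1\le c(1)\le C$. Therefore, as operators on $L^2(\nu)$,
$$\|P^\pi\|\le\sqrt C,\qquad \|U^\pi\|\le H\sqrt C,\qquad \|U^\pi P^{\pi'}\|\le H\sqrt C. \tag{4}$$
By (1), $(f-Tf)-(g-Tg)=(I-\gamma P^\sigma)(f-g)$, whence
$$\|f-g\|\le H\sqrt C\,\|(f-Tf)-(g-Tg)\|. \tag{5}$$

**Definition 2 (Relative Inherent One-step Bellman-error)**
$$\eta=\sup_{\pi\in\mathcal P}\ \sup_{f\in\mathcal F^L,\ \|f\|\le1}\|P^\pi f-\Pi P^\pi f\| .$$

Fix any $Q_{\max}>0$; it is used only in the analysis. Let $\mathcal B=\{f\in\mathcal F^L:\|f\|_\infty\le Q_{\max}\}$ and
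$$E_*=\min_{f\in\mathcal B}\|f-Tf\|,\qquad \tilde R_{\max}=\hat R_{\max}+(1+\gamma)Q_{\max},\qquad \Gamma=H^{3/2}\sqrt C .$$
For $0<\delta<1$, put
$$\tau=1+\left\lceil\big(b^{-1}\log^+(2N\bar\beta/\delta)\big)^{1/\kappa}\right\rceil,\qquad N_\tau=\lfloor N/\tau\rfloor,\qquad \Lambda=1+\log(6\tau/\delta).$$

**Theorem 1 (Termination and Finite-sample Error Bound)** *Let Assumptions 1–3 hold with $C<\infty$. Suppose that*
$$\eta\le\frac{(1-\gamma)^{3/2}}{80\sqrt C}\qquad\text{and}\qquad N_\tau\ge(1280\,\Gamma\omega\Phi^3)^2\big(\Lambda+Ld\log(NL^2)\big).$$
*Then the following statements hold together with probability at least $1-\delta$.*

*a) The equations (2) are uniquely solvable, and $\hat T$ has a unique fixed point $\hat Q$.*

*b) For every $Q_{-1}\in\mathcal F^L$, we have $Q_k=\hat Q$ whenever*
$$k\ge(L-1)\big(N+3H\min(N,D)\log D\big),\qquad\text{where } D=4\cdot10^4\,\omega\Phi^2H^7C^5 .$$

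*c) For every $\rho$, the final policy $\hat\pi=\hat\pi(\cdot;\hat Q)$ satisfies*
$$\|Q^*-Q^{\hat\pi}\|_\rho\le\frac{2\gamma}{1-\gamma}\,C_\rho^{1/2}\left(1.1\,E_*+9\,\omega\Phi\tilde R_{\max}\sqrt{\Lambda/N_\tau}\right).$$

**Theorem 2 (Sharpness of the Threshold)** *Let $H\ge32$ and $C_0\ge176$. There are an MDP with two actions, at most $3H$ states and $\hat R_{\max}=6$, a behaviour policy and a space $\mathcal F$, satisfying Assumptions 1–3, with the following properties.*

*a) $Q^*\in\mathcal F^2$, $C\le C_0$ and $\eta\le140(1-\gamma)^{3/2}/\sqrt{C_0}$.*

*b) Almost surely, for all large $N$, LSPI started at $Q_{-1}=0$ cycles with period greater than $H/4$, and $\|Q^*-Q^{\pi_k}\|_\nu\ge H/6$ for every $k$.*

*c) If $H>140^2$, then almost surely, for all large $N$, fitted Q-iteration $f_{k+1}=\hat Tf_k$ converges from every $f_0\in\mathcal F^2$ to a function whose greedy policy is optimal.*

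Let us compare Theorem 1 with the bound of Antos et al. (2008). Their inherent one-step Bellman-error of $\mathcal B$ is
$$E_1=\sup_{\pi\in\mathcal P}\sup_{f\in\mathcal B}\inf_{g\in\mathcal B}\|g-T^\pi f\|.$$
Applying this to $\pm Q_{\max}f/\Phi$ for $\|f\|\le1$ shows that $\eta\le\Phi E_1/(\gamma Q_{\max})$. Moreover $E_*\le E_1$, because $T$ followed by the nearest-point map onto $\mathcal B$ has a fixed point by Brouwer's theorem. Unlike $E_1$, the term $E_*$ vanishes as soon as $Q^*\in\mathcal B$.

Part c) also replaces their factor $(1-\gamma)^{-2}$ by $(1-\gamma)^{-1}$ and their rate $N^{-1/4}$ by $N^{-1/2}$, up to logarithms. It leaves no iteration count to tune. The price is a linear space and the two displayed conditions. Theorem 2 shows that the condition on $\eta$ can be weakened by at most a constant factor.

### 4.1 Bounds on the Error of the Fitting Procedure

We need the fitting error to be small in proportion to the function being fitted. The following lemma is proved in the Appendix.

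**Lemma 3** *Let $\bar\eta=1/(40\Gamma)$, and let $f_*\in\mathcal B$ attain $E_*$. Under the conditions of Theorem 1, with probability at least $1-\delta$, we have $\hat\Sigma\succeq I/2$ and*
$$\|(\hat P^\pi-P^\pi)f\|\le\bar\eta\|f\|\qquad\text{for all }\pi\in\mathcal P,\ f\in\mathcal F^L, \tag{6}$$
$$\|\hat Tf_*-Tf_*\|\le1.01E_*+8\,\omega\Phi\tilde R_{\max}\sqrt{\Lambda/N_\tau}. \tag{7}$$

If $f,g\in\mathcal F^L$, all policies under the integral in (1) belong to $\mathcal P$. Hence (6) implies
$$\|(\hat P-P)(Mf-Mg)\|\le\bar\eta\|f-g\|,\qquad f,g\in\mathcal F^L. \tag{8}$$

### 4.2 Propagation of Errors

The next lemma bounds the movement of the iterates by the movement of their Bellman-residuals. Let $\lambda=\sqrt{1+1/(2H)}$. For a fixed $K\ge1$ and a sequence of functions $x=(x_k)$, write
$$[\![x]\!]^2=\sum_{k=1}^K\lambda^{2k}\|x_k\|^2 .$$

**Lemma 4** *Let $Q_{-1},Q_0,\dots$ be arbitrary bounded measurable functions, with $\pi_k$ greedy with respect to $Q_{k-1}$. Put $\Delta_k=Q_k-Q_{k-1}$, $\varepsilon_k=Q_k-T^{\pi_k}Q_k$ and $u_k=\varepsilon_k-\varepsilon_{k-1}$. Then, for every $K$,*
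$$[\![\Delta]\!]\le5\Gamma\,[\![u]\!]+4HC\,\|\Delta_0\| .$$

*Proof* The function $Q_k$ is the exact action-value function of $\pi_k$ for the reward $r+\varepsilon_k$. Let $Q_k^*$ be the optimal action-value function for this reward, let $\pi_k^*$ be its greedy policy, and put $e_k=Q_k^*-Q_k\ge0$. For $k\ge1$ define
$$s_k=Q_k^*-Q_{k-1}^*,\qquad g_k=\gamma(P^{\pi_k}-P^{\pi_{k-1}})Q_{k-1}\ge0 .$$
Subtract consecutive Bellman equations, using (1) for the optimal ones. This gives $s_k=U^{\sigma_k}u_k$ for some policy $\sigma_k$, and $\Delta_k=U^{\pi_k}(u_k+g_k)$. With $w_k=(U^{\sigma_k}-U^{\pi_k})u_k$, we obtain
$$e_k-e_{k-1}=s_k-\Delta_k\le w_k-g_k\le w_k. \tag{9}$$
By (4), $[\![s]\!]\le H\sqrt C[\![u]\!]$ and $[\![w]\!]\le2H\sqrt C[\![u]\!]$.

We first bound $e$. Since $\pi_k$ is greedy,
$$e_{k-1}-g_k=\gamma P^{\pi^*_{k-1}}Q^*_{k-1}-\gamma P^{\pi_k}Q_{k-1}\le\gamma P^{\pi^*_{k-1}}e_{k-1}. \tag{10}$$
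Thus $0\le e_k\le\gamma P^{\pi^*_{k-1}}e_{k-1}+w_k$. Unrolling this recursion and expanding the operators $U$ in $w_k$ yields
$$\|e_k\|\le\gamma^k\sqrt{c(k)}\,\|e_0\|+2\sum_{i=0}^{k-1}\sum_{j\ge0}\gamma^{i+j}\sqrt{c(i+j)}\,\|u_{k-i}\| .$$
We have $\lambda^2\gamma\le1-1/(2H)$. Hence (3) and the Cauchy–Schwarz inequality give
$$\sum_{k\ge1}(\lambda\gamma)^{2k}c(k)\le HC,\qquad \sum_{i,j\ge0}\lambda^i\gamma^{i+j}\sqrt{c(i+j)}\le\sqrt{2H^2}\sqrt{H^2C}.$$
Young's convolution inequality now shows that
$$H^{-1/2}[\![e]\!]\le\sqrt C\,\|e_0\|+2\sqrt2\,\Gamma[\![u]\!]. \tag{11}$$

Next we turn the one-sided bound (9) into a two-sided one. Because $e_k\ge0$, pointwise
$$(e_k-e_{k-1})^2=e_{k-1}^2-e_k^2+2e_k(e_k-e_{k-1})\le e_{k-1}^2-e_k^2+2e_kw_k .$$
Integrate, multiply by $\lambda^{2k}$ and sum over $k$:
$$[\![s-\Delta]\!]^2\le\lambda^2\|e_0\|^2+\frac{[\![e]\!]^2}{2H}+2[\![e]\!][\![w]\!]\le\frac32\|e_0\|^2+\frac{[\![e]\!]^2}{H}+2H[\![w]\!]^2 .$$
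Insert (11) and $\sqrt{2H}[\![w]\!]\le2\sqrt2\,\Gamma[\![u]\!]$, and use the triangle inequality in $\mathbb R^3$. The result is
$$[\![s-\Delta]\!]\le\sqrt{C+3/2}\,\|e_0\|+4\Gamma[\![u]\!].$$

Finally, (10) with $k=1$ gives $e_0\le U^{\pi_0^*}g_1$. Since $\pi_0$ is greedy for $Q_{-1}$, we have $g_1\le\gamma(P^{\pi_1}-P^{\pi_0})\Delta_0$. So $\|e_0\|\le2H\sqrt C\|\Delta_0\|$ by (4). Adding $[\![s]\!]\le\Gamma[\![u]\!]$ completes the proof. □

For LSPI, the movement of the residuals is in turn controlled by that of the iterates.

**Lemma 5** *On the event of Lemma 3, statement a) of Theorem 1 holds, and for all $Q_{-1}\in\mathcal F^L$, $k\ge-1$ and $j\ge0$,*
$$\|Q_{k+j}-\hat Q\|\le42H^{5/2}C^2\lambda^{-j}\|Q_k-\hat Q\|. \tag{12}$$

*Proof* Note that $\bar\eta H\sqrt C\le1/40$. For $\pi\in\mathcal P$ and $f\in\mathcal F^L$, (4) and (6) give $\|f\|\le H\sqrt C\|f-\gamma\hat P^\pi f\|+\|f\|/40$. Thus $I-\gamma\hat P^\pi$ is invertible on $\mathcal F^L$, with
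$$\|(I-\gamma\hat P^\pi)^{-1}\|\le1.1H\sqrt C. \tag{13}$$
Similarly, by (5) and (8), two fixed points $f,g$ of $\hat T$ satisfy $\|f-g\|\le\|f-g\|/40$, so they coincide.

By (2), $\varepsilon_k=\hat r-r+\gamma(\hat P-P)(E^{\pi_k}\Delta_k+MQ_{k-1})$. Hence (6) and (8) give $\|u_k\|\le\bar\eta(\|\Delta_k\|+2\|\Delta_{k-1}\|)$. As $\lambda\le1.25$,
$$[\![u]\!]\le\bar\eta\,\big(3.5[\![\Delta]\!]+2.5\|\Delta_0\|\big).$$
Since $5\Gamma\bar\eta=1/8$, Lemma 4 yields $[\![\Delta]\!]\le8HC\|\Delta_0\|$ for every $K$. Therefore $Q_k$ converges. Its limit $\hat Q$ is a fixed point of $\hat T$, because $Q_k-\hat TQ_{k-1}=\gamma\hat P^{\pi_k}\Delta_k\to0$. By the Cauchy–Schwarz inequality, for $k\ge0$,
$$\|Q_k-\hat Q\|\le\sum_{j>k}\|\Delta_j\|\le\sqrt{2H}\,\lambda^{-k}\cdot8HC\|\Delta_0\| .$$

We have $(I-\gamma\hat P^{\pi_0})\Delta_0=\hat TQ_{-1}-Q_{-1}$. By (1), (4) and (8), the right side has norm at most $(1+\sqrt C+\bar\eta)\|Q_{-1}-\hat Q\|$. So (13) gives $\|\Delta_0\|\le3HC\|Q_{-1}-\hat Q\|$. This proves (12) for $k=-1$. For other $k$, restart the algorithm at $Q_k$. □

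### 4.3 Proof of the Main Result

*Proof of Theorem 1* Work on the event of Lemma 3. Part a) is contained in Lemma 5.

b) Call $M\hat Q(X_{t+1})-\hat Q(X_{t+1},a)$ the *gap* of the pair $(t,a)$. At most $N(L-1)$ pairs have a positive gap. Iteration $k$ *selects* the $N$ pairs $(t,\pi_k(X_{t+1}))$. Let $q_k$ be the root mean square of their gaps.

Since $\hat\Sigma\succeq I/2$ and least-squares fitting is an orthogonal projection for the weighted empirical norm, $\|\hat Pv\|^2\le\frac{2\omega}N\sum_tv(X_{t+1})^2$ for every $v$. Also,
$$(I-\gamma\hat P^{\pi_k})(\hat Q-Q_k)=\gamma\hat P(M\hat Q-E^{\pi_k}\hat Q).$$
Thus (13) gives
$$\|Q_k-\hat Q\|\le1.1H\sqrt{2C\omega}\;q_k. \tag{14}$$
If $q_k=0$, then $Q_k$ and all later iterates equal $\hat Q$. It remains to count the indices with $q_k>0$.

Greediness bounds each gap selected at iteration $k+j+1$ by $2\Phi\|Q_{k+j}-\hat Q\|$. By (12) and (14), for $j\ge0$,
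$$\text{every gap selected at iteration }k+j+1\text{ is at most }\sqrt{D/2}\;\lambda^{-j}q_k. \tag{15}$$
Let $m_k$ be the largest gap selected at any iteration from $k$ on. The sequence $m_k$ is non-increasing, and $m_{k+1}<m_k$ can happen at most $N(L-1)$ times.

Consider any other index with $q_k>0$. Then $m_k=m_{k+1}\le\sqrt{D/2}\,q_k$. Charge each pair selected at iteration $k$ whose gap is at least $q_k/\sqrt2$. If $\ell$ pairs are charged, then
$$Nq_k^2\le Nq_k^2/2+\ell Dq_k^2/2,$$
so $\ell\ge\max(1,N/D)$.

By (15), a pair charged at iteration $k$ can be selected at iteration $k+j+1$ only if $\lambda^{2j}\le D$. As $\log\lambda^2\ge0.4/H$, each pair is charged at most $2+2.5H\log D\le3H\log D$ times. So there are at most $3H(L-1)\min(N,D)\log D$ indices of this second kind, which proves b).

c) Let $z=T\hat Q-\hat Q=T\hat Q-\hat T\hat Q$. By (8) and (5),
$$\|z\|\le\|\hat Tf_*-Tf_*\|+\bar\eta\|\hat Q-f_*\|\le\|\hat Tf_*-Tf_*\|+(\|z\|+E_*)/40 .$$
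With (7), this gives $\|z\|\le1.1E_*+9\omega\Phi\tilde R_{\max}\sqrt{\Lambda/N_\tau}$. For an optimal policy $\pi^*$ we have $Q^*-\hat Q\le U^{\pi^*}z$, while $Q^{\hat\pi}-\hat Q=U^{\hat\pi}z$. Hence
$$0\le Q^*-Q^{\hat\pi}\le\sum_{m\ge1}\gamma^m\big((P^{\pi^*})^m-(P^{\hat\pi})^m\big)z,$$
and (3) finishes the proof. □

### 4.4 Sharpness of the Threshold

In the example, one wrong decision travels around a ring. It is driven by a weak coupling to a second set of states. The coupling is spread over many orthogonal directions, which keeps its operator norm small.

*Proof of Theorem 2* Let $n$ be the power of two with $H/4<n\le H/2$. Then $n\ge16$ and $n-1\ge15H/64$. Let $Y\subset\{\pm1\}^n$ consist of the non-constant rows of the Sylvester–Hadamard matrix and their negatives. Each $y\in Y$ has coordinate sum zero, and for uniform $y$,
$$\mathbb E\,y=0,\qquad \mathbb E\,yy^\top=\frac{nI-\mathbf 1\mathbf 1^\top}{n-1}. \tag{16}$$

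*The MDP.* There are *ring* states $i\in\mathbb Z_n$ and *reservoir* states $(y,z)\in Y\times\{0,1\}$. The actions are $0$ and $1$.

| State | Action | Reward | Next state |
|---|---|---|---|
| $i$ | $0$ | $1$ | $i-1$ |
| $i$ | $1$ | $r_0$ | $(y,0)$ with probability $(1-y_{i-1})/\lvert Y\rvert$ |
| $(y,z)$ | $a$ | $-a-\gamma pHz$ | $(y,a)$ with probability $1-pz$; $i$ with probability $pz(1+y_i)/n$ |

To choose $p$ and $r_0$, put
$$S_j=\sum_{l=0}^{j-1}\gamma^l,\qquad \bar S=\frac1n\sum_{j=0}^{n-1}S_j,\qquad \theta=\frac{3}{2S_{n-1}},\qquad \alpha=\frac{\gamma pH(1-p)}{1+(1-p)^2}.$$
Since $\gamma^l\ge1-l/H$, we have $\frac34(n-1)\le S_{n-1}\le n-1$, so $(n-1)\theta\in[3/2,2]$. The quantity $\gamma\alpha$ vanishes at $p=0$ and exceeds $2$ at $p=5/H$. Choose $p\in(0,5/H)$ with $\gamma\alpha=(n-1)\theta$, and let $r_0=\theta(S_{n-1}-\bar S)\in[0,3/2]$.

The space $\mathcal F$ consists of the functions that are arbitrary on the ring and have the form
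$$f(y,z)=(1-pz)\psi(y)+\chi z,\qquad \psi:Y\to\mathbb R,\quad\chi\in\mathbb R,$$
on the reservoir. This form includes the constants. Substitution into Bellman's equation gives
$$Q^*(i,0)=H,\qquad Q^*(i,1)=r_0,\qquad Q^*((y,z),a)=-a,$$
so $Q^*\in\mathcal F^2$.

*The sample path.* Let $\mu=44/C_0\le1/4$. The behaviour policy takes action $1$ with probability $p\mu/(1-2\mu)$ on the ring and $1/(2-p)$ in the reservoir. Let $\nu$ spread mass $1-2\mu$ uniformly on the ring and mass $\mu$ uniformly on each layer $z=0,1$.

Under $\nu$, mass $p\mu$ passes in each direction between the ring and the reservoir, and it arrives uniformly on the ring and on layer $0$. Of the mass $(2-p)\mu$ that stays in the reservoir, $\mu$ goes to layer $1$. Thus $\nu$ is stationary. The chain is finite, irreducible and aperiodic, so Assumptions 1–3 hold.

*Part a).* Start from $\nu$ and apply any $m$ policies. In each step, the largest mass of a ring state grows by at most $2p/n$, so it is at most $(1+2pm)/n$. The expected number of entries into the reservoir is at most $1-2\mu+pm$. Each entry has a given label $y$ with probability at most $2/|Y|$, so the two states with that label have total mass at most $2(1+pm)/|Y|$. It follows that
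$$c(m)\le4(1+pm)/\mu,\qquad C\le4(1+2pH)/\mu\le C_0 .$$

For $f\in\mathcal F^2$ and $\pi\in\mathcal P$, let $V=E^\pi f$. Let $v$ be its restriction to the ring and $\bar v$ the mean of $v$. Then
$$P^\pi f((y,z),a)=(1-pz)V(y,a)+pz\bar v+pz\langle y,v\rangle/n. \tag{17}$$
The first two terms have the form allowed in $\mathcal F$. Since $\sum_iv(i)^2\le4n\|f\|^2$, applying (16) to the third term gives
$$\eta^2\le\frac{4\mu p^2}{n-1}\le\frac{140^2}{C_0H^3}.$$

*Part b).* For $k\in\mathbb Z_n$, let $\pi^{(k)}$ take action $1$ at ring state $k$ and action $0$ everywhere else. We solve the limiting equation $Q=\Pi T^{\pi^{(k)}}Q$. The projection is the identity on the ring and acts on each action separately in the reservoir.

Let $V=E^{\pi^{(k)}}Q$, with $v$ and $\bar v$ as above, and write $V(y,z)=(1-pz)\psi(y)+\chi z$. By (17), the value of $T^{\pi^{(k)}}Q-Q$ at $((y,z),0)$ is
$$-(1-pz)\psi(y)/H+z\big(\gamma p\langle y,v\rangle/n+\chi'\big),\qquad \chi'=\gamma p(\bar v-H)-\chi .$$
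Orthogonality to $\mathcal F$ means that $(1-p)\mathbb E\psi/H=\chi'$ and that, for every $y$,
$$\big(1+(1-p)^2\big)\psi(y)/H=(1-p)\big(\gamma p\langle y,v\rangle/n+\chi'\big).$$
Averaging over $y$ shows that these conditions are equivalent to $\chi'=0$ and $\psi(y)=\alpha\langle y,v\rangle/n$. By (16), the equations on the ring become
$$Q(i,0)=1+\gamma v(i-1),\qquad Q(i,1)=r_0+\theta\big(\bar v-v(i-1)\big).$$
The first gives $v(k+j)=S_j+\gamma^jv(k)$ for $0\le j<n$. The second, at $i=k$, then reads $v(k)=\theta(S_n/n-\gamma^{n-1})v(k)$. As $\theta<1$, this forces $v(k)=0$. The steps are reversible and $V$ determines $Q$, so the limiting linear system has exactly one solution.

We now find the greedy policy of this solution. On the ring,
$$Q(i,1)-Q(i,0)=\tfrac12-(\gamma+\theta)v(i-1).$$
This is positive for $i=k+1$. For all other $i$ it is negative, since then $v(i-1)\ge1$.

In the reservoir, the difference of the two Bellman backups already has the form allowed in $\mathcal F$. Hence
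$$Q((y,z),1)-Q((y,z),0)=-1+\gamma(1-pz)(\chi-p\psi(y)).$$
Here $\bar v=\bar S\le H/4$, so $\chi\le-3\gamma pH/4$ and $|\psi|\le\alpha\bar v\le H/(2\gamma)$. Since $\gamma^2>2/3$, the difference is below $-1$.

The unique greedy policy is therefore $\pi^{(k+1)}$. By the ergodic theorem, $\hat r\to\Pi r$ and $\hat P\to\Pi P$ almost surely. So for all large $N$, the $n$ empirical systems are nonsingular and satisfy the same strict inequalities.

At each state, let $a_1$ name the action taken by $\pi^{(0)}$. This leaves $\mathcal F^2$ unchanged, since the ring values are unrestricted. Then $Q_{-1}=0$ gives $\pi_k=\pi^{(k\bmod n)}$ for all $k$.

The true value of each of these policies on the ring is at most $n-1+r_0\le(H+1)/2$. Thus $Q^*-Q^{\pi_k}\ge\gamma(H-1)/2\ge H/3$ on the pairs $(i,0)$. These have total mass at least $1/4$, which proves b).

*Part c).* If $H>140^2$, choose $\eta'>\eta$ with $\eta'H\sqrt C<1$. Almost surely, for all large $N$, (6) and (8) hold with $\eta'$ in place of $\bar\eta$. By (1), the increments $x_k=f_{k+1}-f_k$ satisfy $\|x_{k+1}-\gamma P^{\sigma_k}x_k\|\le\eta'\|x_k\|$ for some policies $\sigma_k$. Unrolling and using (3),
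$$\sum_{k=0}^K\|x_k\|\le H\sqrt C\Big(\|x_0\|+\eta'\sum_{k=0}^K\|x_k\|\Big).$$
So $f_k$ converges to a fixed point $\hat Q$ of $\hat T$. By (5) and (8),
$$(1-\eta'H\sqrt C)\,\|\hat Q-Q^*\|\le H\sqrt C\,\|\hat TQ^*-Q^*\|,$$
and the right side tends to zero as $N\to\infty$. The MDP is finite and its optimal actions are unique, so c) follows. □

## 5 Related Work

Policy oscillation is described by Bertsekas and Tsitsiklis (1996). Their Example 6.4 uses adversarial errors to move one wrong decision along a chain, and our ring borrows this idea. In our example, the errors come from least-squares projection under a stationary distribution with bounded concentrability.

Bertsekas (2011) proves convergence of approximate policy iteration for monotone evaluation schemes such as aggregation, and observes that convergence saves a factor $H$ in the error bound. Perkins and Precup (2002) obtain convergence by replacing greedy improvement with a soft, Lipschitz one. Theorem 1 needs neither monotonicity nor a change to the algorithm. Gargiani et al. (2024) study policy iteration with relative residuals in the supremum norm, and under additional conditions obtain global convergence for tolerances of order $(1-\gamma)^2$. Lim and Lee (2025) give diagonal-dominance and norm conditions for solving the projected Bellman equation by Q-learning or value iteration.

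The performance bounds of Munos (2003), Antos et al. (2008) and Lazaric et al. (2012) carry the factor $H^2$ and allow perpetual oscillation. The recursion behind (11) adapts Munos' argument. Xie and Jiang (2020) obtain a single factor $H$ under completeness with a non-iterative minimax estimator. Zanette (2023) uses a relative measure of incompleteness to remove the error floor in policy evaluation; his results cover iterative methods provided that they converge. Xi and Xie (2026) show that, over general function classes, sampling noise can make fitted Q-iteration cycle even under completeness.

For evaluating a fixed policy, Perdomo et al. (2022) show that least-squares temporal difference learning succeeds under weaker conditions than fitted Q-iteration. Theorem 2 shows that this ordering fails for control.

Closing a feedback loop as in Lemma 5 is the small-gain method (Zames, 1966). Deducing termination by eliminating actions goes back to Ye (2011) and Hansen et al. (2013). To our knowledge, Lemma 4, the termination bound for LSPI and the threshold $(1-\gamma)^{3/2}/\sqrt C$ are new.

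## 6 Conclusions and Future Work

The inherent one-step Bellman-error, introduced to bound the loss of fitted policy iteration, also controls whether the iteration stops. For linear spaces we have found the critical size of this error, with the correct dependence on both the horizon and the concentrability.

We have not shown that the sample size or the iteration count in Theorem 1 is optimal. In particular, we do not know whether order $H^3$ samples are needed for termination when $\eta=0$. Lemma 4 does not use linearity, so the convergence argument extends to any evaluation procedure whose residuals change as little as in the proof of Lemma 5. It remains to identify non-linear function sets with this property.

## Appendix

*Proof of Lemma 3* Let $Z_t=(X_t,A_t,R_t,X_{t+1})$. Consider a class of functions of $Z_t$ with values in the centred Euclidean ball of radius $B$, having at most $\mathcal N$ different restrictions to any $N$ points.

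Suppose first that we have $m$ independent copies of $Z_1$, where $N_\tau\le m\le N$. Given these points, the norm of the Rademacher average of one function has mean at most $B/\sqrt m$. By the bounded-differences inequality, it is sub-Gaussian with variance proxy $B^2/m$. Symmetrization therefore bounds the expected largest deviation of an empirical mean from its expectation by $2B(1+\sqrt{2\log\mathcal N})/\sqrt m$. By the bounded-differences inequality again, with probability at least $1-\delta/(6\tau)$ the largest deviation is at most
$$\frac B{\sqrt m}\Big(2+2\sqrt{2\log\mathcal N}+\sqrt{2\log(6\tau/\delta)}\Big)\le4B\sqrt{\frac{\Lambda+\log\mathcal N}{N_\tau}}. \tag{18}$$

Now split $\{1,\dots,N\}$ into residue classes modulo $\tau$. By the Markov property, the $\tau$-th mixing coefficient of $\{Z_t\}$ is at most $\beta_{\tau-1}$. Hence the joint law of $m$ terms spaced $\tau$ apart differs from the product law by at most $(m-1)\beta_{\tau-1}$ on every event (Yu, 1994, Corollary 2.7). Since $N\beta_{\tau-1}\le\delta/2$, with probability at least $1-\delta$ the bound (18) holds for three given function classes on all residue classes. It then holds for the full sample by the triangle inequality.

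We use the following three classes, with the Frobenius norm for matrices:
$$\{\omega_t\phi_t\phi_t^\top\},\qquad \{\omega_t\phi_t\,\phi(X_{t+1},\pi(X_{t+1}))^\top:\pi\in\mathcal P\},$$
$$\{\omega_t\phi_t\,(R_t+\gamma Mf_*(X_{t+1})-f_*(X_t,A_t))\}.$$
Their means are the identity, the matrix $W^\pi$ of $\Pi P^\pi$ on $\mathcal F^L$, and the coordinate vector $h$ of $\Pi Tf_*-f_*$. Denote the empirical means by $\hat\Sigma$, $\hat W^\pi$ and $\hat h$.

The second class is counted as in the VC-crossing argument of Antos et al. (2008). On $N$ states, a greedy policy is determined by $N\binom L2$ homogeneous linear inequalities in $Ld$ parameters. Sauer's lemma gives $\mathcal N\le(NL^2)^{Ld}$. Consequently, in operator norm,
$$\|\hat\Sigma-I\|,\ \sup_{\pi\in\mathcal P}\|\hat W^\pi-W^\pi\|\ \le\ \xi:=4\omega\Phi^2\sqrt{\frac{\Lambda+Ld\log(NL^2)}{N_\tau}}\le\frac1{320\,\Gamma\Phi},$$
and $|\hat h-h|\le4\omega\Phi\tilde R_{\max}\sqrt{\Lambda/N_\tau}$. In particular $\hat\Sigma\succeq I/2$.

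The matrix of $\hat P^\pi$ is $\hat\Sigma^{-1}\hat W^\pi$, and $\|W^\pi\|\le\Phi$ because $\|P^\pi f\|\le\|f\|_\infty$. Thus
$$\|\hat\Sigma^{-1}\hat W^\pi-W^\pi\|\le2\xi(1+\Phi)\le1/(80\Gamma).$$
Adding $\eta\le1/(80\Gamma)$ proves (6).

Likewise, $\hat Tf_*-f_*$ has coordinates $\hat\Sigma^{-1}\hat h$, and $|h|\le E_*$. So $\|\hat Tf_*-\Pi Tf_*\|\le2|\hat h-h|+2\xi E_*$. Adding $\|\Pi Tf_*-Tf_*\|\le E_*$ proves (7). □
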